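# A Short Proof of the Existence of Max-Min Fair Allocations

Claude

*Autonomous unpublished manuscript*

## Abstract

Max-min fairness is a standard rule for sharing network resources, but some feasible sets have no max-min fair point. Radunović and Le Boudec proved that such a point exists whenever the feasible set is the image of a nonempty compact convex subset of $\mathbb{R}^N$ under continuous, strictly increasing functions applied coordinate by coordinate. We give a short, self-contained proof of this theorem in its full generality. Like the original, it takes a small step away from a leximin maximal vector. The simplification is to number the coordinates after taking the step. Any numbering that sorts the new vector also sorts the old one, and fairness can then be read off from the first coordinate where they differ. We also give a short correctness proof for their Max-min Programming algorithm, with an amended update rule, on any set that has a max-min fair point.

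## 1 Introduction

### 1.1 Max-min Fairness

An allocation is max-min fair if a user can gain only at the cost of another user who has no more than he does. For flows on fixed routes, such an allocation is constructed by water-filling and certified by bottleneck links [2]. Radunović and Le Boudec [8] showed that existence needs no network structure. Their main result, Theorem 1 of [8], gives a max-min fair vector on every nonempty compact convex set. It also covers the image of such a set under continuous, strictly increasing utility functions, although this image need not be convex.

### 1.2 Earlier Approaches to Existence

The proof in [8] uses the leximin ordering, which compares two vectors by sorting each of them and reading the results lexicographically. It takes the existence of a leximin maximum from [9]. It then shows that a violation of fairness would allow a short step to a leximin larger vector. We keep both the leximin maximum and the short step.

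These ideas have a longer history in game theory. Successive optimization of sorted coordinates appears in Schmeidler's construction of the nucleolus [10]. Its description by objections and counterobjections [7] is the counterpart of max-min fairness, and Derks and Peters [3] compare orderings that describe it in a more general setting. García-Soriano and Bonchi [4] show that fairness and leximin maximality coincide for lotteries over a finite family of sets.

Another route follows the usual sequential algorithms (see [6]). One maximizes the smallest coordinate, shows by averaging or duality that some coordinate is blocked at that value, and recurses on the others. This needs a lemma on blocked coordinates and an induction that carries fairness back to the original set.

The way we number the coordinates has precedents in proofs that the leximin maximum of a convex set is *unique*. Halpern et al. [5] select a coordinate by its value at a point between two optima. Abernethy, Schapire and Syed [1, Theorem 2] sort one optimum, break ties by the other, and examine the midpoint by cases. For identity utilities, their numbering agrees with ours.

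### 1.3 When Sorting Gets in the Way

The work in a leximin argument comes from the fact that the two vectors being compared may be sorted by different permutations. The proof in [8, Appendix A.1] sorts the leximin maximum $x$ first and takes the step to a vector $z$ afterwards. Since $z$ need not be sorted, that proof uses:

1. a tie-breaking rule that places the improved coordinate last among its equals;
2. a bound on the step for each coordinate, expressed through the inverse utilities;
3. a case analysis giving lower bounds on the coordinates of $z$;
4. an induction that matches the order statistics of $z$ with those of $x$ until a contradiction appears.

All four can be dropped if one sorts $z$ instead. For example, let $x=(2,2,5)$ and $y=(4,3,0)$. One tenth of the way from $x$ to $y$ lies $z=(2.2,\,2.1,\,4.5)$. The order $1,2,3$ sorts $x$ but not $z$, whereas the order $2,1,3$ sorts both. In general, a short enough step can break ties but preserves every strict inequality between coordinates. Hence *every* order that sorts $z$ also sorts $x$.

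### 1.4 Findings

Our main contribution is a direct proof of the existence theorem, under the hypotheses of [8]. It uses compactness to choose one vector and convexity to take one step, and it ends with one lexicographic comparison. No lemma from the literature is needed, and the existence of the leximin maximum is proved along the way. The theorem and the overall strategy belong to [8]. What we contribute is the replacement of items 1–4 by the observation above.

As a complement, we treat the Max-min Programming algorithm of [8]. Its printed update rule needs an amendment. We show that the amended algorithm finds the max-min fair vector whenever there is one.

### 1.5 Organization of the Paper

Section 2 gives the definitions and states the existence theorem. Section 3 deals with the algorithm, and Section 4 concludes. The appendix contains the two proofs, which are independent of each other.

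## 2 Max-Min Fairness in Euclidean Spaces

### 2.1 Definitions

**Definition 1** [2] *A vector $x\in\mathcal{U}\subseteq\mathbb{R}^N$ is max-min fair on $\mathcal{U}$ if, for every $y\in\mathcal{U}$ and every index $s$ with $y_s>x_s$, there is an index $t$ with*

$$y_t<x_t\le x_s .$$

*A set that contains such a vector is called max-min achievable.*

Dually, $x$ is min-max fair on $\mathcal{U}$ if $-x$ is max-min fair on $-\mathcal{U}$.

### 2.2 Leximin Ordering

We write $x\ge_{\rm lex}z$ if $x=z$, or if $x_t>z_t$ at the first index $t$ where $x$ and $z$ differ. A vector is *sorted* if its coordinates are in non-decreasing order, and $\mathcal{T}(x)$ denotes the sorted rearrangement of $x$.

**Definition 2** *A vector $x\in\mathcal{U}$ is leximin maximal on $\mathcal{U}$ if $\mathcal{T}(x)\ge_{\rm lex}\mathcal{T}(z)$ for all $z\in\mathcal{U}$.*

### 2.3 Existence

**Theorem 1** (Radunović and Le Boudec [8]) *Let $\mathcal{X}\subseteq\mathbb{R}^N$ be nonempty, compact and convex. Let $\phi_1,\dots,\phi_N:\mathbb{R}\to\mathbb{R}$ be continuous and strictly increasing, and put $\phi(a)=(\phi_1(a_1),\dots,\phi_N(a_N))$. Then $\phi(\mathcal{X})$ is max-min achievable.*

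See Appendix A.1 for the proof. The choices $\phi_i(r)=r$ and $\phi_i(r)=r/w_i$, with $w_i>0$, give ordinary and weighted max-min fairness. For min-max fairness, apply the theorem to $-\mathcal{X}$ and the functions $r\mapsto-\phi_i(-r)$.

The hypotheses are those of [8], where nonemptiness is implicit and "increasing" means strictly increasing, as the proof there specifies. Strictness cannot be dropped. Let $\mathcal{X}$ be the segment from $(1,-1)$ to $(-1,1)$, and let $\phi_i(r)=\max(r,0)$. Every point of $\phi(\mathcal{X})$ has a zero coordinate that is positive at some other point, and no coordinate is ever negative. Thus no point is max-min fair.

## 3 Max-Min Programming

### 3.1 The Algorithm

The algorithm repeatedly maximizes the smallest free coordinate and freezes those that can grow no further. We use it in the following familiar form.

1. Let $\mathcal{R}^0=\mathcal{X}$, $S^0=\{1,\dots,N\}$ and $n=0$.
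2. Increase $n$ by one. Let $T^n=\max_{y\in\mathcal{R}^{n-1}}\min_{i\in S^{n-1}}y_i$, and let $\mathcal{R}^n$ be the set of maximizers.
3. Let $S^n=\{i\in S^{n-1} : y_i>T^n\text{ for some }y\in\mathcal{R}^n\}$.
4. If $S^n=\emptyset$, return $\mathcal{R}^n$. Otherwise go to step 2.

The rule printed in the report [8] is different. It discards the maximizers whose free coordinates all equal $T^n$, and keeps $i$ free only if $y_i>T^n$ for *all* remaining maximizers. On $[0,1]\times[0,2]^2$, the maximizers $(1,2,1)$ and $(1,1,2)$ then force $S^1=\emptyset$. The algorithm stops with $\mathcal{R}^1=\{1\}\times[1,2]^2$, which is not a single point. Step 3 avoids this.

### 3.2 Correctness

The following is Theorem 3 of [8] for the amended rule, without the assumption of compactness.

**Theorem 2** *Let $x$ be max-min fair on a set $\mathcal{X}\subseteq\mathbb{R}^N$, and let $k\le N$ be the number of distinct values among its coordinates. Then, in the algorithm of Section 3.1, every maximum is attained, there are exactly $k$ rounds, and the output is $\{x\}$.*

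See Appendix A.2 for the proof. Since the output depends only on $\mathcal{X}$, the theorem also recovers the known uniqueness of the max-min fair vector.

## 4 Conclusion

A vector and any sufficiently close vector can be sorted by one permutation, so the leximin comparison between them is an ordinary lexicographic comparison. At a leximin maximum, this gives the fairness condition against all nearby feasible vectors. Under the hypotheses of Theorem 1, any other feasible vector can be replaced by a nearby one with the same winners and losers, which proves the theorem.

## A Proofs

### A.1 Proof of Existence

The plan is to step from a leximin maximum towards a competing vector, and to sort only afterwards.

**Proof of Theorem 1:** The set $\mathcal{U}=\phi(\mathcal{X})$ is nonempty and compact. So is $\mathcal{T}(\mathcal{U})$, which is the union of the $N!$ permuted copies of $\mathcal{U}$ intersected with the closed set of sorted vectors. Maximize the first coordinate over $\mathcal{T}(\mathcal{U})$, then the second over the compact set of maximizers, and so on. This gives a leximin maximal $x\in\mathcal{U}$.

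Let $y\in\mathcal{U}$ with $y_s>x_s$. Write $x=\phi(a)$ and $y=\phi(b)$ with $a,b\in\mathcal{X}$. By convexity,

$$z=\phi\big(a+\varepsilon(b-a)\big)\in\mathcal{U}\qquad\text{for }0<\varepsilon\le1 .$$

Each $\phi_i$ is strictly increasing, so $z_i-x_i$ has the same sign as $y_i-x_i$. By continuity, we can fix $\varepsilon$ so small that

$$x_i<x_j\ \Longrightarrow\ z_i<z_j\qquad\text{for all }i,j. \tag{1}$$

Renumber the coordinates so that $z$ is sorted. By (1), $x$ is then sorted too, so

$$x=\mathcal{T}(x)\ \ge_{\rm lex}\ \mathcal{T}(z)=z .$$

Since $z_s>x_s$, there must be an index $t<s$ with $z_t<x_t$. Hence $y_t<x_t\le x_s$, and $x$ is max-min fair.

q.e.d.

### A.2 Proof of Correctness of the Algorithm

The plan is to describe the state after each round explicitly in terms of the fair vector.

**Proof of Theorem 2:** Let $c_1<\dots<c_k$ be the values of the coordinates of $x$, let $c_0=-\infty$, and put

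$$Q_n=\{y\in\mathcal{X} : y_i\ge\min(x_i,c_n)\text{ for all }i\}.$$

Then $x\in Q_n$, and

$$y\in Q_n,\quad x_s\le c_n\quad\Longrightarrow\quad y_s=x_s. \tag{2}$$

Indeed, $y_s\ge x_s$ by the definition of $Q_n$. If $y_s>x_s$, fairness gives an index $t$ with $y_t<x_t\le c_n$, which contradicts $y\in Q_n$.

We show by induction that $\mathcal{R}^n=Q_n$ and $S^n=\{i : x_i>c_n\}$ for $0\le n\le k$. This holds for $n=0$. Suppose it holds for $n-1$, so that $S^{n-1}=\{i : x_i\ge c_n\}$. The vectors $y\in\mathcal{R}^{n-1}$ with $\min_{i\in S^{n-1}}y_i\ge c_n$ are then exactly those of the nonempty set $Q_n$. For each of them this minimum equals $c_n$, by (2) applied to an index $s$ with $x_s=c_n$. Thus $T^n=c_n$ is attained and $\mathcal{R}^n=Q_n$. In step 3, the indices with $x_i=c_n$ are removed, by (2). Those with $x_i>c_n$ remain, because $x\in\mathcal{R}^n$. This completes the induction.

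It follows that $S^n$ is first empty at $n=k$, and (2) gives $\mathcal{R}^k=Q_k=\{x\}$.

q.e.d.
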